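# On the Number of Distinct Belief Networks Needed for a Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

When several experts contribute belief networks over the same $n$ variables, one way to combine them is to accept each independence statement that enough of the networks verify. This paper asks what such a poll can produce, and how many distinct networks are needed to reproduce its outcome. Under unanimity, the worst-case number is $\Theta(2^n)$. Under majority rule, every model closed under symmetry, decomposition and weak union can occur, and the worst-case number lies between $\Omega(4^n/n^{5/2})$ and $O(4^n/n^{1/2})$. The main result concerns the $\binom n2 2^{n-2}$ elementary statements, which relate two single variables given a set. If networks may be repeated, or equivalently weighted, then every pattern of verdicts on these statements is the majority verdict of at most $(8+o(1))2^n$ distinct networks. Almost all patterns require $(1/4-o(1))2^n$.

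## 1 INTRODUCTION

A knowledge base assembled from several sources must record what those sources collectively believe. When the sources are belief networks, an important part of that belief is qualitative: each network's directed acyclic graph (DAG) asserts that certain variables are independent given others. Matzkevich and Abramson [7] proposed settling disagreements about these assertions by a poll, in which a statement is adopted if at least $k$ of the $m$ contributors support it.

Subsequent research has concentrated on summarizing the contributions in a single DAG, which generally loses some of the adopted statements. The contributed networks, together with the voting rule, represent the outcome exactly. It is therefore natural to ask how economical this representation can be. Does every additional opinion potentially matter, or can every consensus be reproduced by a limited number of networks? This paper bounds that number as a function of the size of the domain.

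## 2 THE GENERAL APPROACH

A *panel* is a list $D_1,\dots,D_m$ of DAGs on a set $V$ of $n\ge 3$ variables. For $1\le k\le m$, its *$k$-consensus* is the set of statements verified by at least $k$ members. The *unanimous consensus* has $k=m$, and the *majority consensus* has $k=\lfloor m/2\rfloor+1$.

Several experts may submit the same DAG, which then need only be stored once, with a weight. We therefore measure a panel by its *diversity*, the number of distinct DAGs in it. We prove the following bounds on the diversity needed in the worst case.

| Outcome to be reproduced | Rule | Necessary | Sufficient |
|---|---|---|---|
| Any unanimous consensus | unanimity | $2^{n-4}$ | $2^n-n-1$ |
| The separations of any undirected graph ($3\mid n$, $n\ge6$) | unanimity | $3^{n/3-2}$ | $n3^{n/3}$ |
| Any $k$-consensus | majority | $\Omega(4^n/n^{5/2})$ | $O(4^n/n^{1/2})$ |
| Any verdicts on elementary statements | majority | $(1/4-o(1))2^n$ | $(8+o(1))2^n$ |

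Most of the work lies in the last upper bound. Using one network per statement gives only $O(n^22^n)$. To reach $O(2^n)$, an average network must settle $\Omega(n^2)$ arbitrary verdicts, which is as many as its description allows, up to a constant factor.

The obstacle is that a DAG's statements cannot be chosen separately, because deleting arcs creates many unintended independencies. We construct networks whose unintended effects are of two kinds. Those that depend on the desired verdicts involve fewer variables, and can be outvoted. The others add up to a highly symmetric function, which can be cancelled using only $o(2^n)$ further networks.

## 3 PREVIOUS WORK

A *statement* $I(X,Z,Y)$ consists of disjoint subsets of $V$, with $X$ and $Y$ nonempty, and asserts that $X$ and $Y$ are independent given $Z$. We identify it with $I(Y,Z,X)$, so symmetry is automatic. Its *support* is $X\cup Y\cup Z$, and $|s|$ denotes the size of the support of $s$. It is *elementary* if $X$ and $Y$ are singletons.

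A DAG $D$ *verifies* a statement if the corresponding $d$-separation holds. We write $[D](s)=1$ in this case and $[D](s)=0$ otherwise. The verified statements are closed under two rules [12]:

* **Decomposition:** $I(X,Z,Y\cup W)\Rightarrow I(X,Z,Y)$.
* **Weak union:** $I(X,Z,Y\cup W)\Rightarrow I(X,Z\cup W,Y)$.

A set of statements obeying both is called *closed*.

The *ancestral closure* of a set consists of its members and their ancestors. The *moral graph* of a DAG is obtained by joining any two parents of a common child and dropping directions. A *sink* is a vertex without children. We use three standard results.

**Theorem 1** [5] *A DAG verifies $I(X,Z,Y)$ iff $Z$ separates $X$ from $Y$ in the moral graph of the sub-DAG induced by the ancestral closure of the support.*

**Theorem 2** [19] *Two DAGs verify the same statements iff they have the same adjacencies and the same configurations $a\to c\leftarrow b$ with $a,b$ nonadjacent.*

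**Theorem 3** [9] *For every DAG there is a distribution on finite-valued variables whose conditional independencies are exactly the statements that the DAG verifies.*

Verma and Pearl [18] showed that every semi-graphoid is a union of DAG models, that is, a $1$-consensus. Matzkevich and Abramson [7] represented a $k$-consensus as a union over all orderings, and remarked that polynomially many DAGs do not suffice for such a union. Del Sagrado and Moral [1] studied single-DAG approximations of unions and intersections. Peña [13] proved that finding such an approximation of the intersection with the fewest parameters is *NP*-hard. We know of no earlier study of the panel needed under unanimity or majority rule.

The corresponding question for preferences is classical. McGarvey [8] showed that every tournament is a majority relation. Stearns [16] and Erdős and Moser [2] showed that $\Theta(n/\log n)$ voters are necessary and sufficient, counting repetitions. Theorem 4 below is an analogue of McGarvey's theorem, and Lemma 4 follows Stearns's counting method.

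Several other ideas are borrowed. The upper bound for unanimity is a short application of the linear view of independence developed by Studený [17]. Its extension to dissenters uses the repeated extraction of bases familiar from sparse connectivity certificates [11]. Theorem 7 uses the Moon–Moser recurrence [10] and layered graphs of the kind that are extremal for induced paths [4]. The main construction is in the spirit of Lupanov's circuit synthesis [6], and uses a checksum to form an asymmetric covering code (see [3] for such codes).

## 4 FURTHER THEORETICAL DEVELOPMENT

We first determine which outcomes a poll can have. To *pad* a DAG on $W\subseteq V$, add the variables outside $W$ one at a time, giving each all previously present variables as parents.

**Lemma 1** *The padded DAG verifies a statement iff its support lies in $W$ and the original DAG verifies it.*

**Proof.** If the support lies in $W$, padding does not change its ancestral closure. Otherwise, let $v$ be the last added variable in the support. The ancestral closure consists of $v$ and its parents, so its moral graph is complete. Apply Theorem 1. □

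For $s=I(X,Z,Y)$, write $t\preceq s$ if $t$ can be written as $I(X',Z',Y')$ with
$$X'\subseteq X,\qquad Y'\subseteq Y,\qquad Z\subseteq Z'\subseteq X\cup Y\cup Z.$$
These are exactly the consequences of $s$ under decomposition and weak union. Define a DAG $D_s$ by listing $Z$, then $X$, then $Y$, drawing every forward arc except those from $X$ to $Y$, and padding.

**Lemma 2** *$D_s$ verifies $t$ iff $t\preceq s$. In particular, if $s$ is elementary, then $D_s$ verifies only $s$.*

**Proof.** By Theorem 1, $D_s$ verifies $s$, and hence every $t\preceq s$. Conversely, suppose it verifies $I(X',Z',Y')$. The only nonadjacent pairs lie in $X\times Y$, so we may assume $X'\subseteq X$ and $Y'\subseteq Y$. Every member of $Z$ is a parent of all of $X\cup Y$, so $Z\subseteq Z'$. Lemma 1 gives the remaining inclusion. □

**Lemma 3** *The $k$-consensus of a panel of $m$ members is the majority consensus of a panel of $2m-1$ members whose diversity is larger by at most two.*

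**Proof.** Add $m-k$ copies of the DAG without arcs, which verifies everything, and $k-1$ copies of a complete DAG, which verifies nothing. A statement now has at least $m$ votes iff it previously had at least $k$. □

**Theorem 4** *A set $M$ of statements is a $k$-consensus of some panel, for some $k$, iff it is closed. In that case it is also a majority consensus.*

**Proof.** If $t\preceq s$, every vote for $s$ is a vote for $t$, so every consensus is closed. Conversely, a nonempty closed $M$ is the $1$-consensus of the DAGs $D_s$ with $s$ maximal in $M$. The empty set is the consensus of one complete DAG. Apply Lemma 3. □

The next lemma limits what a panel of small diversity can express, however its members are weighted.

**Lemma 4** *Over all thresholds, the panels of diversity at most $t$ have at most $2^{(1/2+o(1))n^2t}$ different consensus sets, where the $o(1)$ term depends only on $n$.*

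**Proof.** There are at most $n!\,2^{\binom n2}$ DAGs. Fix $t$ of them, and map each statement to its vector of verdicts in $\{0,1\}^t$. Any choice of multiplicities and threshold selects the points in a halfspace.

Halfspaces in $\mathbb R^t$ have VC dimension $t+1$, so by Sauer's lemma [15] they select at most $(N+1)^{t+1}$ subsets of $N$ points. There are fewer than $4^n$ statements. The total is therefore at most $\big(n!\,2^{\binom n2}\big)^t4^{n(t+1)}$. □

## 5 COMPLEXITY ANALYSIS

We begin with arbitrary thresholds, then turn to unanimity, and finish with the main construction.

**Theorem 5** *Every closed set is the majority consensus of a panel with $O(4^n/\sqrt n)$ members. Some closed sets require diversity $\Omega(4^n/n^{5/2})$, whatever the threshold.*

**Proof.** Write each statement in one of its two forms $I(X,Z,Y)$, and group the statements by the set $X\cup Z$. Within a group, a statement is determined by $X\cup Y$, and inclusion of these sets implies $\preceq$. By Sperner's theorem, a closed set has at most $2^n\binom n{\lfloor n/2\rfloor}$ maximal members. The construction in Theorem 4 gives the upper bound.

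For the lower bound, put $r=\lceil n/2\rceil$. There are
$$\binom nr2^{n-r}(2^{r-1}-1)=\Omega(4^n/\sqrt n)$$
statements with $|X\cup Y|=r$. They are pairwise incomparable, so different sets of them generate different closed sets. Apply Lemma 4. □

Far fewer networks suffice when the poll tolerates little dissent. Moreover, they can be chosen from the original panel.

**Theorem 6**

*(i) For $0\le d<m$, every panel of $m$ members has a subpanel of $m'$ members, with $d<m'\le(d+1)(2^n-n-1)$, whose $(m'-d)$-consensus equals the original $(m-d)$-consensus.*

*(ii) Some unanimous consensus is not the unanimous consensus of any panel of diversity less than $2^{n-4}$.*

**Proof.** (i) For each member $D_i$, take a distribution as in Theorem 3. Let $H_i(S)$ be the entropy of the variables in $S$, and put
$$h_i(S)=H_i(S)-\sum_{v\in S}H_i(\{v\}).$$
This vanishes for $|S|\le1$, so the vectors $h_i$ lie in a space of dimension $2^n-n-1$. The member $D_i$ verifies $I(X,Z,Y)$ iff the conditional mutual information
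$$h_i(X\cup Z)+h_i(Y\cup Z)-h_i(X\cup Y\cup Z)-h_i(Z)$$
is zero. This expression is linear in $h_i$.

Choose a set $J_0$ of members whose vectors form a basis for the span of all the vectors. Remove them, and choose $J_1,\dots,J_d$ successively in the same way. Keep these members, adding arbitrary others if fewer than $d+1$ have been kept.

Suppose a discarded member rejects a statement. Its vector lies in the span of each $J_j$, so each $J_j$ contains a member that rejects the statement. Both panels then have more than $d$ dissenters. If no discarded member rejects it, the two panels have the same dissenters.

(ii) Fix two variables $x,y$. We use the following observation.

**Claim 1** *Suppose $D$ rejects $I(x,Z,y)$, but verifies $I(x,Z',y)$ whenever $Z'\subseteq V\setminus\{x,y\}$ differs from $Z$ in one element. Then $Z$ is the set of sinks of $D$ other than $x$ and $y$.*

To see this, let $U$ be the ancestral closure of $Z\cup\{x,y\}$. Its moral graph has an $x$–$y$ path avoiding $Z$. If some $v\notin U$ existed, the same path would refute $I(x,Z\cup\{v\},y)$. Thus $U=V$, and every sink lies in $Z\cup\{x,y\}$. If some $z\in Z$ were not a sink, removing it would leave the ancestral closure equal to $V$. The path would then refute $I(x,Z\setminus\{z\},y)$. This proves the claim.

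At least $2^{n-3}$ subsets of $V\setminus\{x,y\}$ have size at most $(n-2)/2$. Choose a family $\mathcal F$ of at least $2^{n-4}$ of them whose sizes have the same parity. For $Z=\{z_1,\dots,z_r\}\in\mathcal F$, list $V\setminus Z$ as $x=u_0,u_1,\dots,u_p=y$, and note that $p\ge r$. Form the DAG with arcs
$$u_{i-1}\to z_i\leftarrow u_i\quad(1\le i\le r),\qquad u_{i-1}\to u_i\quad(r<i\le p).$$
It is a path through all of $V$ whose colliders are the members of $Z$, and these have no children. It therefore rejects $I(x,Z',y)$ exactly when $Z'=Z$.

The unanimous consensus of these DAGs omits $I(x,Z,y)$ exactly when $Z\in\mathcal F$. In any panel with this unanimous consensus, a member can reject $I(x,Z,y)$ only for $Z\in\mathcal F$. By parity and Claim 1, it does so for at most one $Z$. Hence at least $|\mathcal F|$ distinct members are needed. □

Exponential diversity is needed even for familiar models with short descriptions.

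**Theorem 7** *The separation statements of any undirected graph $G$ on $V$ are the unanimous consensus of at most $n3^{n/3}$ DAGs. If $n\ge6$ is divisible by three, some $G$ requires at least $3^{n/3-2}$.*

**Proof.** For each starting vertex, take every induced path of $G$ that cannot be extended at its far end. Direct it away from the start, and leave all other variables isolated. Each resulting DAG verifies all separations of $G$. If $Z$ fails to separate $X$ from $Y$, a shortest connecting path in $G-Z$ is induced and begins one of the chosen paths. The unanimous consensus is thus correct.

While growing a path, call a vertex *available* if it is off the path and adjacent to no path vertex except possibly the last. A step with $d$ choices makes all $d$ unavailable. Since $d\le3^{d/3}$, induction gives at most $3^{t/3}$ completions when $t$ vertices are available. This proves the upper bound.

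For the lower bound, arrange $V$ in layers of three, and join exactly the pairs in consecutive layers. By Theorem 1, the moral graph of every panel member is a subgraph of $G$. Since $G$ has no triangles, no variable has two parents, so this moral graph is a forest.

Consider the $3^{n/3}$ paths that take one vertex from each layer. The ends of such a path are not separated by the variables off it, so some member's forest contains the path. A forest contains at most one such path for each of the nine pairs of ends. □

We now come to the main result.

**Theorem 8** *For every set $T$ of elementary statements, there is a panel of diversity at most $(8+o(1))2^n$, with multiplicities at most $2^{O(n^2)}$, whose majority consensus has $T$ as its set of elementary statements. For each fixed $\varepsilon>0$, all but a vanishing fraction of the sets $T$ require diversity greater than $(1/4-\varepsilon)2^n$, whatever the multiplicities and threshold.*

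**Proof.** There are $2^{\binom n22^{n-2}}=2^{(1/8-o(1))n^22^n}$ choices of $T$, so the lower bound follows from Lemma 4.

For the upper bound, let $n$ be large. From now on, all statements are elementary. If $T$ is empty or contains every statement, one DAG suffices, so assume otherwise. The *tally* of a list of DAGs is the sum of their functions $[D]$. Call a function on statements *flat* if its value at $I(x,Z,y)$ depends only on $\{x,y\}$.

*Step 1: Symmetric functions need few networks.*

**Claim 2** *Let $f$ be an integer-valued function on statements that is invariant under each of $p\ge2$ disjoint transpositions of $V$. Then some list has tally $f$ plus a flat function, at most $n^32^n(3/4)^p$ distinct members, and length at most $2^{O(n)}\max|f|$.*

Fix a pair $\{x,y\}$ and disjoint sets $P,Q\subseteq V\setminus\{x,y\}$. The corresponding *cube* is the indicator of the statements $I(x,Z,y)$ with $P\subseteq Z$ and $Q\cap Z=\emptyset$.

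Construct $D_{I(x,P,y)}$ on the domain $P\cup Q\cup\{x,y\}$, and leave all other variables isolated. By Lemma 2, its verdicts for $\{x,y\}$ are given by the cube. Every other pair is adjacent or contains an isolated variable. Thus this DAG supplies the cube plus a flat function.

The statements for $\{x,y\}$ outside a cube split into at most $n$ disjoint cubes, according to the first condition they violate. Up to a flat function, the negative of a cube is therefore the tally of at most $n$ DAGs.

It remains to express $f$ by few cubes. For a given pair $\{x,y\}$, choose $p-2$ of the transpositions that fix both variables. A symmetric function of two bits, with value $f_j$ when $j$ bits are set, equals
$$f_1+(f_2-f_1)\mathbf 1_{\text{both set}}+(f_0-f_1)\mathbf 1_{\text{neither set}}.$$
Apply this identity to the bits recording membership in $Z$ of each chosen transposed pair. Split each remaining variable into its two cases. This writes the restriction of $f$ to $\{x,y\}$ as an integer combination of at most
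$$3^{p-2}\,2^{n-2-2(p-2)}\le2^n(3/4)^p$$
cubes, with coefficients at most $2^p\max|f|$ in absolute value. Summing over pairs proves the claim.

*Step 2: Four labelings of the variables.*

Put $\beta=\lceil n^{1/4}\rceil$, $q=\lceil n^{3/5}\rceil$ and $r=\lceil n^{1/10}\rceil$. Choose disjoint sets $R_1,\dots,R_4\subseteq V$ of size $qr$, and let $R_0$ be the remainder. For large $n$ this is possible, and $qr\le\beta^3$.

Give the members of $R_0$ distinct four-letter names over an alphabet of size $\beta$, with letters indexed by $1,\dots,4$. For $j\ge1$, give the members of $R_j$ distinct three-letter names, indexed by $\{1,\dots,4\}\setminus\{j\}$. For $1\le i\le4$, define a labeling $\gamma_i$ of $V\setminus R_i$ by
$$\gamma_i(v)=(j,\ \text{letter $i$ of the name of $v$})\qquad(v\in R_j).$$
For any distinct $x,y$, there is an $i$ such that
$$x,y\notin R_i\quad\text{and}\quad\gamma_i(x)\ne\gamma_i(y).\tag{1}$$
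Indeed, if they lie in different parts, any $i$ avoiding both parts works. Otherwise, take an index at which their names differ.

Each labeling uses at most $4\beta$ labels. Regard these as distinct vectors of a binary vector space with $K$ elements, where $4\beta\le K<8\beta$. Then $K^2=o(q)$.

*Step 3: Scheduling.*

Perform this step and the next separately for each $i$, writing $R=R_i$ and $\gamma=\gamma_i$.

Divide $R$ into $q$ classes of size $r$, numbered modulo $q$. The *checksum* of a subset is the sum of the class numbers of its elements. Choose a least frequent checksum, and call the subsets having it *centers*. There are at most $2^{|R|}/q$ centers.

Call $C'\subseteq R$ *regular* if it contains no entire class. For each regular $C'$, choose $c\in R\setminus C'$ such that $C=C'\cup\{c\}$ is a center, and put $c$ into a set $S_C$. Then
$$\sum_C|S_C|\le2^{|R|}.$$

For each center $C$, create $L_C$ *slots*, where $L_C$ is the least multiple of $K$ that is at least $2(|S_C|+K^2)$. Assign to each slot a linear functional on the label space, using each of the $K$ functionals equally often. Any two distinct vectors receive different values in exactly half the slots.

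A *task* for $C$ is a pair $(\{\alpha,\alpha'\},c)$, where $\alpha,\alpha'$ are distinct vectors and $c\in S_C$. Place each task in a slot whose functional distinguishes $\alpha$ from $\alpha'$. Require that the tasks in one slot have different pairs $\{\alpha,\alpha'\}$ and different elements $c$.

This can be done greedily. A task has at least $|S_C|+K^2$ distinguishing slots. Fewer than $|S_C|$ of them already contain its pair of vectors, and fewer than $K^2$ already contain its element $c$.

*Step 4: The networks.*

A *board* consists of a set $W\subseteq V$ for which $W\cap R$ is a center, together with a slot of that center. The slot's functional, applied to labels, divides $W\setminus R$ into a set $A$ with value $0$ and a set $B$ with value $1$. Draw the following arcs on $W$:

* the arcs of a complete DAG on $A$;
* for each task $(\{\alpha,\alpha'\},c)$ in the slot, an arc into $c$ from every member of $W\setminus R$ labeled $\alpha$ or $\alpha'$.

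A *switch* is a pair $(a,b)\in A\times B$ for which the slot has a task $(\{\gamma(a),\gamma(b)\},c)$. That task is unique. We say that the switch *serves* the statement
$$I(a,\ W\setminus\{a,b,c\},\ b).$$
For a set $E$ of switches, obtain the DAG $D(E)$ by adding $a\to b$ for every switch outside $E$, and then padding.

**Claim 3** *On statements $s$ with $|s|\ge|W|-1$, the difference $[D(E)]-[D(\emptyset)]$ is the indicator of the statements served by $E$.*

By Lemma 1, we may ignore the padding and assume that the support of $s$ lies in $W$. The sinks do not depend on $E$, because the tail of a switch always has its task's vertex $c$ as a child. The ancestral closure $U$ of the support is $W$, unless the support is $W\setminus\{z\}$ for a sink $z$, in which case $U$ is the support itself. Thus $U$ is the same in both DAGs.

All parents of a member of $B$ lie in $A$, and so are already adjacent. Consequently, the two moral graphs on $U$ differ exactly in the edges $ab$ such that $(a,b)\in E$ and $a,b$ have no common child in $U$. By the scheduling rule, their only common child is their task's vertex $c$.

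A difference therefore arises only when the support of $s$ and its closure both equal $W\setminus\{c\}$. The conditioning set then contains all of $U$ except the two variables being separated. The statement holds iff these two variables are nonadjacent in the moral graph. This proves the claim.

Since $L_C\le2|S_C|+3K^2$, the number of boards for one labeling is at most
$$2^{n-|R|}\sum_C\big(2|S_C|+3K^2\big)\le\Big(2+\frac{3K^2}{q}\Big)2^n.$$
The total number of boards is thus $N\le(8+o(1))2^n$.

Almost every statement is served. Suppose $I(x,Z,y)$ has support $U$ and all four sets $U\cap R_i$ are regular. Choose $i$ as in (1), and let $c$ be the element chosen for $U\cap R_i$. Take $W=U\cup\{c\}$ and the slot containing $(\{\gamma_i(x),\gamma_i(y)\},c)$. This board has a switch serving the statement. Hence the number of unserved statements is at most
$$\binom n2\cdot4q\,2^{-r}\cdot2^n=o(2^n).$$

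*Step 5: The vote.*

For each served statement in $T$, select one switch that serves it. For a board $j$, let $W_j$ be its variable set, $D_j(\cdot)$ its networks, and $E_j$ its selected switches. Let $T_0$ be the set of unserved statements in $T$. Put $w(u)=(2N+1)^{n-u}$, and define
$$
g(s)=\sum_j2w(|W_j|-1)\Big([D_j(E_j)](s)-[D_j(\emptyset)](s)\Big)+\sum_{t\in T_0}2w(|t|)\,[D_t](s)-w(|s|).
$$

Consider a statement $s$ with $|s|=u$. By Claim 3 and Lemma 2, the boards with $|W_j|-1\le u$ and the sum over $T_0$ together contribute $2w(u)$ if $s\in T$, and zero otherwise. The remaining boards contribute at most $2Nw(u+1)<w(u)$ in absolute value. Therefore
$$g(s)>0\ \text{ for } s\in T,\qquad g(s)<0\ \text{ for } s\notin T.\tag{2}$$

The positive terms of $g$ are the tally of a list with at most $N+|T_0|$ distinct members. We supply the negative terms by Claim 2.

Fix $i$, and pair up variables having the same label under $\gamma_i$. This gives at least $(n-qr-K)/2\ge n/3$ disjoint transpositions. Each of them permutes the boards for $i$, preserving the center, the slot and $|W|$. It carries a board's DAG $D(\emptyset)$ to that of the image board, except possibly for the orders used within $A$ and for padding.

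Neither order affects the verified statements. For padding, this is Lemma 1. For $A$, it follows from Theorem 2, because all parents of a member of $A$ lie in the complete set $A$. Hence the function
$$-\sum_{j\text{ a board for }i}2w(|W_j|-1)\,[D_j(\emptyset)]$$
is invariant under these transpositions. The function $s\mapsto-w(|s|)$ is invariant under all permutations. Five applications of Claim 2 thus supply all the negative terms, up to a flat function, using at most $5n^32^n(3/4)^{n/3}=o(2^n)$ distinct DAGs.

We now have a list with tally $g+\varphi$, where $\varphi$ is flat and integer-valued. The DAG whose only arc is $x\to y$ verifies exactly the statements about pairs other than $\{x,y\}$. For each pair, add $\varphi(x,y)-\min\varphi$ copies of this DAG. The tally becomes $g+k$ for an integer constant $k$.

By (2), the statements with at least $k$ votes are exactly those in $T$. Since $T$ and its complement are nonempty, $k$ lies between $1$ and the length of the list. Lemma 3 converts this threshold to majority rule.

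The diversity is at most $N+o(2^n)\le(8+o(1))2^n$. All the weights $w$ used are at most $(2N+1)^{n+1}=2^{O(n^2)}$, and the later steps lose only a factor $2^{O(n)}$. This gives the bound on multiplicities. □

## 6 SUMMARY

A poll of belief networks can produce any model closed under symmetry, decomposition and weak union. The cost of representing its outcome exactly depends on the voting rule and on the statements of interest. Under unanimity, $\Theta(2^n)$ networks are necessary in the worst case and always sufficient, and they can be selected from the original contributions. For majority verdicts on elementary statements, the number of distinct networks is again $\Theta(2^n)$, although these verdicts obey no constraints at all.

Two gaps remain. For majority verdicts on all statements, Theorem 5 identifies the exponential rate $4^n$ but leaves a factor of $n^2$ undetermined. In addition, Theorem 8 relies on very unequal multiplicities. If repeated networks are counted separately, Lemmas 2–4 place the worst-case panel size for elementary verdicts between $\Omega(2^n)$ and $O(n^22^n)$, and its exact order is open.
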